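# Optimal Short Experiments for Long-Term Treatments under Markov Surrogacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform wants the effect of a treatment that stays on for $T$ periods, but can experiment for only $T_E<T$ periods. How many users does it need, and which users should it enroll? We study these questions when the surrogates form a time-homogeneous Markov chain, outcomes and overlap are bounded, and the pre-treatment distribution $\mu$ of the surrogates is known. For discrete surrogates and every $\mu$, we determine the minimax error over all designs, including adaptive ones, up to constants that depend only on $T$ and the overlap bound. The error is governed by a trimmed Rényi entropy of $\mu$ of order $1/K$, where $K=\lceil T/T_E\rceil$. A design fixed in advance attains it by mixing a random sample with a sample drawn in proportion to $\mu^{1/K}$. We also determine the minimax error of the conventional A/B test for every $\mu$, and it can be polynomially larger. For a power-law population with exponent $3/2$, the A/B test achieves the root-$N$ rate only if it covers half of the horizon, whereas the optimal design achieves it in one period. For continuous surrogates under a dyadic smoothness condition, we characterize the best design fixed in advance up to logarithmic factors.

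## 1. Introduction

Product changes on online platforms often stay in place for months, while the experiments that justify them last a few weeks. Effects can grow or fade in the meantime. Classical surrogate methods (Prentice 1989, Athey et al. 2019) do not close this gap, because a permanent change keeps acting after the surrogates have been measured. Sigerson et al. (2026) discuss this difficulty in their account of industry practice.

Huang et al. (2023) proposed the longitudinal surrogate framework for this problem. They cut the horizon into intervals no longer than the experiment, learn how the surrogates move across one interval, and compose these movements. This identifies the long-term effect without a functional form. Their nonparametric estimator, however, needs many users at every value of the surrogates, and a nearest-neighbor version was too noisy on more than a million WeChat users. They therefore recommend a linear model. They also leave open the choice of the experimental duration.

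It is not clear from this evidence whether the difficulty lies in the estimator, in the A/B test that supplies the data, or in the short duration itself. In this paper we separate the three. We assume time-homogeneous Markov surrogates, bounded outcomes, bounded overlap, and a known pre-treatment distribution $\mu$. Let $K=\lceil T/T_E\rceil$ be the number of intervals. Constants may depend on the horizon and the overlap bound, but never on $\mu$ or the number of users.

Our main result concerns discrete surrogates. For every $\mu$, the number of users that is necessary and sufficient for a worst-case error of order $\varepsilon$ is

$$
N_\varepsilon=\varepsilon^{-2}+\varepsilon^{-2/K}\inf_{H:\ \mu(H^c)\le\varepsilon}\ \sum_{s\in H}\mu(s)^{1/K},\tag{1}
$$

where $H$ ranges over finite sets of surrogate values (Theorem 1). The first term is the cost of a full-length experiment. The second is the price of finishing early, and it can be computed from pre-experiment logs. The lower bound holds for every design that ends by period $T_E$, including switchbacks, staggered entry and adaptive enrollment. The upper bound uses a design fixed in advance that oversamples rare users according to $\mu^{1/K}$.

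Our second result is the corresponding formula for a conventional A/B test analyzed by the best possible estimator (Theorem 2). For heavy-tailed populations the two formulas can differ by a power of the sample size. In those cases no analysis of a representative sample can match a better enrollment rule.

Our third result covers continuous surrogates whose surrogate index varies little on small dyadic cubes. For every $\mu$, the error of the best design fixed in advance is the value of a quantization problem with a Rényi entropy penalty, up to logarithmic factors (Theorem 3).

Our work is closest to that of Tran et al. (2024), who connect long-term treatments to off-policy evaluation (Kallus and Uehara 2022). They obtain efficient root-$N$ estimators when two nuisance functions can be estimated sufficiently well. We allow most of the population to lie in strata that contain no enrolled user, and we optimize the design. Kawato (2026) studies efficient adaptive designs for long-term effects when an observational sample is also available. In our setting, no user is ever observed under long exposure.

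Our estimator combines familiar ideas: joining short trajectories into long ones (Fonteneau et al. 2010), inverse sampling weights (Horvitz and Thompson 1952), and products over distinct observations (Robins et al. 2008, Kong and Valiant 2017). For $K=2$ and uniform $\mu$, our rates have the same form as those for single-period functionals in Robins et al. (2009) and Zeng et al. (2024). Our contribution is the matching of upper and lower bounds for every population and every $K$, jointly over designs and estimators.

More broadly, a trimmed power sum also determines the instance-optimal cost of identity testing (Valiant and Valiant 2017). Power allocations are used in survey sampling (Bankier 1988). Rényi entropy arises from Hölder's inequality in guessing (Arikan 1996), and it has been studied as a constraint in quantization (Kreitmeier and Linder 2011). Our lower bound adapts an idea from proofs of sequential work, namely that a long random chain cannot be traced in few rounds except by luck (Mahmoody et al. 2013).

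## 2. The Design Framework

### 2.1. Problem Setup

Fix integers $1\le T_E<T$, and let $K=\lceil T/T_E\rceil\ge2$. Write $[m]=\{1,\dots,m\}$. At the end of period $t$, a user has a surrogate value $S_t\in\mathbb S$, called the state, and a primary outcome $Y_t\in[0,1]$. The pre-treatment state $S_0$ has distribution $\mu$. The target is

$$
\tau_T=\mathbb E\big[Y_T(\mathbf 1_T)-Y_T(\mathbf 0_T)\big],
$$

the effect of $T$ periods of treatment relative to $T$ periods of control.

The experimenter knows $\mu$ and can enroll users in any chosen state. This describes a platform that logs the surrogates of a user base much larger than the experiment. We consider three classes of experiments of size $N\ge2$.

- A **general design** observes at most $N$ users in each of the periods $1,\dots,T_E$. Before each period, the experimenter chooses which users to keep, which states to enroll new users from, and whom to treat. These choices may be randomized and may depend on all earlier data.
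- A **cohort design** chooses the initial states and arms of at most $N$ users before period 1, possibly at random. The users stay in their arms for $T_E$ periods.
- The **A/B test** is the cohort design that draws $N$ users independently from $\mu$ and treats $\lfloor N/2\rfloor$ of them.

### 2.2. Conventional Practice and Its Difficulties

Consider first the case $T=2T_E$. A treated user who ends the experiment in state $s$ can be continued by another treated user who began in state $s$. Together they describe $T$ periods of exposure. In general, a full history needs $K$ users and $K-1$ such matches. This creates two difficulties.

1. **Missing matches.** A rare state usually has no enrolled user, so the stratum average is undefined there.
2. **Repeated rarity.** A user in a rare state may move on to other rare states, so the chances of finding the matches multiply.

If users are enrolled from a distribution $\nu$, a rare state $s$ is matched with probability about $N\nu(s)$. This suggests a worst-case variance of order $N^{-K}\sum_s\mu(s)\nu(s)^{1-K}$, which is smallest at $\nu\propto\mu^{1/K}$. The results below make this calculation precise and show that no other use of the experiment improves on it.

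### 2.3. Assumptions and Main Results

**Assumption 1 (Markov Surrogacy and Comparability).** There are kernels $Q_0,Q_1$ such that a user in state $s$ who receives $w\in\{0,1\}$ in period $t$ has $(S_t,Y_t)\sim Q_w(s,\cdot)$, independently of the earlier history and of the other users.

This is the Markov form of the two basic assumptions of Huang et al. (2023), imposed at every period. Let $P_w$ be the state transition kernel of $Q_w$.

**Assumption 2 (Overlap).** For a given constant $C\ge2$, we have $\mu P_w^t\le C\mu$ for $w\in\{0,1\}$ and $t\in[T]$.

In words, neither arm makes any set of states more than $C$ times as common as it was before the experiment.

**Definition 1 (Minimax Error).** Let

$$
R(N)=\inf_{\text{design},\ \hat\tau}\ \sup_{Q_0,Q_1}\ \big(\mathbb E(\hat\tau-\tau_T)^2\big)^{1/2}.
$$

The infimum is over general designs and all estimators, which may be randomized and may use $\mu$. The supremum is over kernels satisfying the stated assumptions, with $\mu$ fixed. Define $R_{\rm coh}(N)$ and $R_{\rm AB}(N)$ in the same way for cohort designs and for the A/B test.

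Thus $R\le R_{\rm coh}\le R_{\rm AB}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $T$ and $C$, unless we say otherwise.

#### 2.3.1. Discrete surrogates.

Let $\mathbb S$ be finite or countable, as it is for vectors of activity counts, and let $\mu(s)>0$ for all $s$. For a finite set $H\subseteq\mathbb S$, define

$$
Z(H)=\sum_{s\in H}\mu(s)^{1/K}.
$$

If $H=\mathbb S$, then $\log Z(H)$ is $1-1/K$ times the Rényi entropy of $\mu$ of order $1/K$.

**Theorem 1 (Optimal Experiment).** *Under Assumptions 1 and 2, for every discrete $\mu$ and every $N\ge2$,*

$$
R(N)\asymp R_{\rm coh}(N)\asymp N^{-1/2}+\inf_{H\text{ finite}}\left\{\mu(H^c)+\left(\frac{Z(H)}{N}\right)^{K/2}\right\}.\tag{2}
$$

The three terms are the ordinary sampling error, the mass of the states that the experiment gives up on, and the noise from matching on the remaining states. The first equivalence says that adaptivity improves the worst-case error by at most a constant factor. The lower bound holds even when $Q_0$ is known, so unlimited historical data on untreated users do not change the answer.

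Formula (1) follows from (2). If $N\ge N_\varepsilon$, the right side of (2) is at most $3\varepsilon$. If $N<N_\varepsilon/2$, then $N$ is below one of the two terms of (1), and the right side of (2) is at least $\varepsilon$.

**Theorem 2 (Conventional A/B Test).** *Under Assumptions 1 and 2, for every discrete $\mu$ and every $N\ge2$,*

$$
R_{\rm AB}(N)\asymp N^{-1/2}+\inf_{H\text{ finite}}\left\{\mu(H^c)+\Big(N^{-K}\sum_{s\in H}\mu(s)^{2-K}\Big)^{1/2}\right\}.\tag{3}
$$

If $\mu$ is uniform on $m$ states, both theorems give a squared error of order $\min\{1,\ N^{-1}+m^{K-1}N^{-K}\}$. The gain from design therefore comes from unevenness in the population. Section 4.1 quantifies it.

#### 2.3.2. Continuous surrogates.

Now let $\mathbb S=[0,1)^D$, and let $\mu$ be any Borel probability measure. Exact matches are generally unavailable, so we need some regularity. Let $h_t(s,w)=\mathbb E[Y_t(w\mathbf 1_t)\mid S_0=s]$ be the longitudinal surrogate index. Let $|c|$ be the side length of a dyadic cube $c$.

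**Assumption 3 (Dyadic Smoothness).** For a given $\beta>0$, every $t\in[T]$ and both $w$, the function $h_t(\cdot,w)$ varies by at most $|c|^\beta$ on each dyadic cube $c$.

For $\beta\le1$, this holds if the index is $\beta$-Hölder with constant one in the maximum norm. It also permits small jumps across dyadic boundaries. For a finite partition $\mathcal P$ of $\mathbb S$ into dyadic cubes, define

$$
d(\mathcal P)=\sum_{c\in\mathcal P}\mu(c)|c|^\beta,\qquad Z(\mathcal P)=\sum_{c\in\mathcal P}\mu(c)^{1/K}.
$$

**Theorem 3 (Continuous Surrogates).** *Let*

$$
\Psi(N)=N^{-1/2}+\inf_{\mathcal P}\left\{d(\mathcal P)+\left(\frac{Z(\mathcal P)}N\right)^{K/2}\right\}.
$$

*Under Assumptions 1–3, for every $\mu$ on $[0,1)^D$ and every $N\ge2$,*

$$
\frac{\Psi(N)}{(\log N)^K}\lesssim R_{\rm coh}(N)\lesssim\Psi(N),
$$

*with constants depending only on $T$, $C$, $D$ and $\beta$.*

The partition in Theorem 3 tells the experimenter how to bin the surrogates. Once the bins are chosen, the enrollment rule is the same as in the discrete case.

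## 3. Estimation and Inference

One estimator attains all three upper bounds. We describe it for discrete surrogates.

### 3.1. Enrollment and Estimation Strategy

Suppose $N\ge4K$, and let $n=\lfloor N/(4K)\rfloor$. Choose a finite set $H$ and an enrollment distribution $\nu\ge\mu/2$. In each arm, enroll $K$ independent groups at the same time.

- Group $I_0$ has $n$ users drawn from $\mu$.
- Each of $I_1,\dots,I_{K-1}$ has a Poisson$(n)$ number of users drawn from $\nu$.

If any Poisson number exceeds $2n$, run nothing and report zero. This keeps each arm within $\lfloor N/2\rfloor$ users.

The endpoint of user $i$ is $U_i=S_{i,T_E}$ in groups $I_0,\dots,I_{K-2}$, and $U_i=Y_{i,T-(K-1)T_E}$ in group $I_{K-1}$. Starting from $\hat v_K(y)=y$, compute for $k=K-1,\dots,1$

$$
\hat v_k(s)=\frac{\mathbb 1\{s\in H\}}{n\nu(s)}\sum_{i\in I_k:\ S_{i0}=s}\hat v_{k+1}(U_i),
\qquad\text{and then}\qquad
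\hat\theta=\frac1n\sum_{i\in I_0}\hat v_1(U_i).\tag{4}
$$

The estimator $\hat\tau$ is the difference between the values of $\hat\theta$ in the two arms. It divides by the expected number of users in a stratum rather than the realized number. Empty strata within $H$ therefore cause no bias.

For Theorem 2 we take $\nu=\mu$ and form the groups from the users of the A/B test. For Theorem 1 we take

$$
\nu(s)=\frac12\mu(s)+\frac12\,\frac{\mu(s)^{1/K}\,\mathbb 1\{s\in H\}}{Z(H)}.\tag{5}
$$

As the experiment gets shorter, $K$ grows and the second component of (5) becomes flatter.

### 3.2. Error Bound and Inference

**Lemma 1.** *Under Assumptions 1 and 2, for any finite $H$ and any $\nu\ge\mu/2$,*

$$
\mathbb E(\hat\tau-\tau_T)^2\le K^2C^2\mu(H^c)^2+2^{K+1}KC^2\left(\frac1n+\frac1{n^K}\sum_{s\in H}\mu(s)\nu(s)^{1-K}\right).
$$

Given $C$, the right side is known before the experiment begins. Call it $\bar R^2$. By Markov's inequality, $\hat\tau\pm\bar R/\sqrt\gamma$ covers $\tau_T$ with probability at least $1-\gamma$. This interval is conservative, but it needs no normal approximation.

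## 4. Implications for the Experimental Duration

For a fixed horizon, the rates above depend on $T_E$ only through $K$. We work out three examples.

### 4.1. Heavy-Tailed Populations

**Corollary 1.** *Let $\mu(s)\propto s^{-\alpha}$ on $\{1,2,\dots\}$, with $1<\alpha<2$. Under Assumptions 1 and 2, with constants that may also depend on $\alpha$,*

$$
R(N)\asymp N^{-\min\left\{\frac12,\ \frac{K(\alpha-1)}{K+\alpha-2}\right\}},\qquad
R_{\rm AB}(N)\asymp N^{-\min\left\{\frac12,\ \frac{K(\alpha-1)}{K\alpha-1}\right\}}.
$$

The A/B test achieves the root-$N$ rate exactly when $K(2-\alpha)\le1$. The optimal design achieves it exactly when $K(3-2\alpha)\le2-\alpha$. At $\alpha=3/2$, the first condition requires $T_E\ge T/2$, while the second holds even for $T_E=1$. Table 1 gives further values.

**Table 1.** Order of the number of users needed for error $\varepsilon$.

| Population | Design | $K=2$ | $K=3$ | $K=4$ |
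|---|---|---|---|---|
| $\alpha=3/2$ | Optimal | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $\alpha=3/2$ | A/B test | $\varepsilon^{-2}$ | $\varepsilon^{-7/3}$ | $\varepsilon^{-5/2}$ |
| $\alpha=5/4$ | Optimal | $\varepsilon^{-5/2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-13/4}$ |
| $\alpha=5/4$ | A/B test | $\varepsilon^{-3}$ | $\varepsilon^{-11/3}$ | $\varepsilon^{-4}$ |

### 4.2. Many Surrogates

Adding metrics can make surrogacy more plausible. The next result shows what this costs when the dynamics are otherwise unrestricted.

**Corollary 2.** *Let $\mu=p^{\otimes D}$, where $p$ is a fixed distribution on a finite set with Shannon entropy $\mathrm{Ent}(p)>0$ in nats. Let $N=\lceil e^{xD}\rceil$ with $x>0$, and let $D\to\infty$ with $T$, $T_E$ and $C$ fixed. Under Assumptions 1 and 2, $R(N)\to0$ if $x>(1-1/K)\mathrm{Ent}(p)$, and $\liminf R(N)>0$ if $x<(1-1/K)\mathrm{Ent}(p)$.*

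When $T_E$ divides $T$, the quantity $1-1/K$ is the unobserved share of the horizon. The threshold for this share is $\log N$ divided by the entropy of the surrogates.

### 4.3. Evenly Spread Continuous Surrogates

**Corollary 3.** *Let $\mu$ be uniform on $[0,1)^D$. Under Assumptions 1–3, with constants as in Theorem 3,*

$$
R_{\rm coh}(N)\asymp N^{-\min\left\{\frac12,\ \frac{\beta K}{2\beta+D(K-1)}\right\}}.
$$

There is no logarithmic gap in this case. When $D>2\beta$, error $\varepsilon$ requires of order $\varepsilon^{-q}$ users, where $q=\frac1K\cdot2+(1-\frac1K)\cdot\frac D\beta$. The dimension enters only with the weight $1-1/K$.

## 5. Conclusions and Future Research

For discrete Markov surrogates with bounded outcomes and overlap, the cost of shortening an experiment is determined by the pre-treatment distribution and the number of intervals. The best design can be fixed in advance, and it need not be representative.

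These results have limits. They concern the worst case over transition kernels, so correct structural restrictions such as linearity can yield faster rates. They require the Markov property and a known $\mu$. The constants depend on $T$, and we have not optimized them or evaluated the design on platform data. Theorem 3 has a logarithmic gap, and its lower bound is proved only for cohort designs and for the dyadic class, which is larger than the Hölder class. We do not know whether adaptive enrollment improves the rate for continuous surrogates. It would also be useful to find the optimal design when only a finite list of users is available for enrollment.

# Appendix

Throughout the appendix, we write $L=T_E$.

## A. Proofs of the Upper Bounds

### A.1. Proof of Lemma 1

Fix one arm, and ignore the cap on group sizes for now. For a user drawn from $\mu$ and kept in this arm, let $X_k=S_{kL}$ for $k\in[K-1]$, and let $X_K=Y_T$. Let $\mu_k$ be the law of $X_k$, and let $G_k$ be the kernel from $X_k$ to $X_{k+1}$. We use only the Markov property of this sequence and the bounds $\mu_k\le C\mu$ for $k\in[K-1]$.

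Condition on the groups after $I_k$. By Poisson splitting, the variables $\hat v_k(s)$ for $s\in H$ are independent, with

$$
\text{mean }\ (G_k\hat v_{k+1})(s)\qquad\text{and variance }\ \frac{(G_k\hat v_{k+1}^2)(s)}{n\nu(s)}.\tag{6}
$$

Hence $\mathbb E\hat\theta=\mathbb E[Y_T\mathbb 1\{X_1,\dots,X_{K-1}\in H\}]$. The bias lies in $[-(K-1)C\mu(H^c),\,0]$.

Let $\phi(s)=1+\mathbb 1\{s\in H\}/(n\nu(s))$ and $\Gamma=\mathbb E\prod_{k=1}^{K-1}\phi(X_k)$. By (6) and Jensen's inequality, $\mathbb E\hat v_k^2\le\phi\cdot G_k(\mathbb E\hat v_{k+1}^2)$ pointwise. Since $\hat v_K^2\le1$ and $\phi\ge1$, iterating gives

$$
\int\mathbb E\hat v_k^2\,d\mu_k\le\Gamma\qquad(k\in[K]).
$$

Now reveal the groups in the order $I_{K-1},\dots,I_0$, and add the variances of the resulting martingale increments. For $k\ge1$, the conditional mean of $\hat\theta$ given $I_k,\dots,I_{K-1}$ is $\sum_s\pi_k(s)\hat v_k(s)$, where

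$$
\pi_k(s)=\Pr(X_k=s,\ X_1,\dots,X_{k-1}\in H)\le\mu_k(s)\le2C\nu(s).
$$

By (6), group $I_k$ contributes

$$
\sum_{s\in H}\pi_k(s)^2\,\frac{G_k(\mathbb E\hat v_{k+1}^2)(s)}{n\nu(s)}\le\frac{2C}n\int\mathbb E\hat v_{k+1}^2\,d\mu_{k+1}\le\frac{2C\Gamma}n.
$$

Group $I_0$ contributes at most $\Gamma/n$. Thus $\mathrm{Var}(\hat\theta)\le2CK\Gamma/n$. The arithmetic–geometric mean inequality and overlap give

$$
\Gamma\le\frac1{K-1}\sum_{k=1}^{K-1}\mathbb E\,\phi(X_k)^{K-1}\le2^{K-2}C\Big(1+n^{1-K}\sum_{s\in H}\mu(s)\nu(s)^{1-K}\Big).
$$

The two arms are independent, and their biases have the same sign. Finally, by Chebyshev's inequality, some group exceeds its cap with probability at most $2K/n$. Since $|\tau_T|\le1$, reporting zero on that event adds at most $2K/n$ to the mean squared error. Adding these terms proves the lemma. ∎

### A.2. Upper Bounds in Theorems 1–3

If $N<4K$ or $H$ is empty, the zero estimator suffices. Otherwise $n\asymp N$. Lemma 1 with $\nu=\mu$ gives the upper bound in Theorem 2. With $\nu$ as in (5), we have $\sum_{s\in H}\mu(s)\nu(s)^{1-K}\le2^{K-1}Z(H)^K$, which gives the upper bound in Theorem 1.

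For Theorem 3, fix $\mathcal P$. Treat its cubes of positive mass as states, and let $H$ contain all of them. To enroll a user from a cube $c$, draw from $\mu(\cdot\mid c)$. In (4), match users by cube.

This is the estimator of Lemma 1 for a modified process, in which the state is redrawn from $\mu$ within its current cube at times $L,2L,\dots,(K-1)L$. The cubes visited at these times, followed by $Y_T$, form a Markov sequence. By induction, the law of the state just before and just after the $k$th redraw is at most $C^k\mu$. The proof of Lemma 1 therefore applies with $C^K$ in place of $C$.

By Assumption 3, the $k$th redraw changes the mean of $h_{T-kL}(\cdot,w)$ by at most $C^kd(\mathcal P)$. These changes telescope to the difference between the modified and the true mean outcome. The error is thus $\lesssim d(\mathcal P)+N^{-1/2}+(Z(\mathcal P)/N)^{K/2}$. ∎

## B. Proofs of the Lower Bounds in Theorems 1 and 2

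Suppose that states never move, control outcomes are zero, and treated outcomes are independent coin flips with an unknown common mean. Any design sees at most $NL$ flips. The standard two-point bound for a Bernoulli mean gives

$$
R(N)\gtrsim N^{-1/2}.\tag{7}
$$

This example also satisfies Assumption 3. The remaining terms require a richer family of dynamics.

### B.1. A Family of Hard Dynamics

A *bundle* with parameters $(m,u)$ consists of $2m(T-1)$ disjoint sets of states

$$
V(\ell,i,e),\qquad \ell\in[T-1],\ i\in[m],\ e\in\{0,1\},
$$

called *cells*, each with $\mu$-mass in $[u,2u]$. The two cells with indices $(\ell,i)$ form *node* $i$ of *layer* $\ell$. Take finitely many disjoint bundles with parameters $(m_j,u_j)$, such that the set $A$ of all remaining states has $\mu(A)\ge1/2$. We omit $j$ when discussing a single bundle.

Each bundle has $m$ hidden *lanes*. They are described by permutations $\sigma_1,\dots,\sigma_{T-1}$ of $[m]$, so that lane $a$ occupies node $\sigma_\ell(a)$ of layer $\ell$. Lane $a$ also carries bits $\xi_0(a),\dots,\xi_{T-1}(a)$. Write $\oplus$ for addition modulo two, and let $\zeta(a)=\xi_0(a)\oplus\cdots\oplus\xi_{T-1}(a)$ be the parity of the lane.

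Under control, users stay where they are and have outcome zero. Under treatment they move as follows, where moving to a set means drawing from $\mu$ conditioned on that set.

- From $A$, a user enters each lane $a$ of each bundle with that bundle's probability $u$, by moving to $V(1,\sigma_1(a),\xi_0(a))$. With the remaining probability, the user moves to $A$.
- From $V(\ell,\sigma_\ell(a),e)$ with $\ell<T-1$, the user moves to $V(\ell+1,\sigma_{\ell+1}(a),e\oplus\xi_\ell(a))$.
- From $V(T-1,\sigma_{T-1}(a),e)$, the user moves to $A$ and has outcome $e\oplus\xi_{T-1}(a)$.

All other outcomes are zero. The first rule is well defined because $\sum_jm_ju_j\le1/4$.

These dynamics satisfy Assumption 2 with constant 2. Indeed, $\mu P_1^t$ is proportional to $\mu$ on each cell and on $A$. By induction on $t$, each cell has mass at most $2u$, and $A$ has mass at most $1\le2\mu(A)$.

A user can be in layer $T-1$ at time $T-1$ only by starting in $A$ and entering a lane in period 1. Therefore

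$$
\tau_T=\mu(A)\sum_ju_j\sum_{a\in[m_j]}\zeta_j(a).\tag{8}
$$

We use the following prior, independently across bundles. Draw $\rho$ uniformly from $[0,1]$, and draw the parities independently from Bernoulli$(\rho)$. Draw the bits of each lane uniformly subject to its parity. Draw the permutations uniformly and independently of everything else. Any $T-1$ bits of a lane are then uniform and independent of $\rho$ and of the lane's parity.

Call one treated user-period a *probe*. A probe from $A$ that enters lane $a$ is an *arrival*, and it *exposes* $\xi_0(a)$. A probe that starts at lane $a$'s node in layer $\ell$ is an *inner probe*, and it exposes $\xi_\ell(a)$. A lane is *complete* if all $T$ of its bits are exposed during the experiment. In bundle $j$, let $N_j$ be the number of inner probes and $n_j$ the number of complete lanes.

The short duration enters through one observation. In a complete lane, let $t_\ell\in[L]$ be the first period in which $\xi_\ell$ is exposed. Call $\ell\in[T-1]$ a *break* if $t_\ell\le t_{\ell-1}$. A strictly increasing run in $t_0,\dots,t_{T-1}$ has at most $L$ terms, so there are at least $K$ maximal runs. Hence

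$$
\text{every complete lane has at least }K-1\text{ breaks.}\tag{9}
$$

### B.2. Statement and Proof of Lemma 2

**Lemma 2.** *Fix a general design, a bundle $j$ with parameters $(m,u)$, and $b\ge0$. Let $\mathcal E$ be the event that $N_j\le b$ and that the bundle has at most $m/4$ arrivals. Under the prior,*

$$
\mathbb E[n_j\mathbb 1_{\mathcal E}]\le NLmu\,(4b/m)^{K-1}.
$$

*Proof.* Every complete lane has an arrival, and the expected number of arrivals is at most $NLmu$. This settles the case $b>m/4$. Assume $b\le m/4$.

Condition on all bits, on the permutations of the other bundles, and on the random seed of the design. We reveal the pairs $(a,\sigma_\ell(a))$ of this bundle as they are needed. In each period, once the design has chosen its probes, we proceed in three stages.

1. For each inner probe in turn, reveal the lane that occupies its starting node.
2. Run the probes from $A$ in turn. For each arrival, reveal its lane $a$ and $\sigma_1(a)$.
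3. For each inner probe before the last layer, reveal the next node of its lane.

The data depend on the permutations only through the revealed pairs. So at every step, the permutations are conditionally uniform among those consistent with the revealed pairs.

Fix a lane $a$. An inner probe is a *blind hit* if the lane of its node has not been revealed before and turns out to be $a$. For an integer $1\le i\le b$, let $E_i$ be the event that the $i$th inner probe exists, is preceded by at most $m/4$ arrivals, and is a blind hit. Each earlier inner probe or arrival reveals at most one pair in any given layer. At most $b+m/4\le m/2$ pairs are therefore known in the layer being probed. So $E_i$ has conditional probability at most $2/m$ at the step when it is decided.

Let $F_i$ be the event that the $i$th probe from $A$ exists and enters lane $a$. It has conditional probability at most $u$ when it is decided.

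Fix $i_0$ and $i_1<\dots<i_{K-1}$. For each of $F_{i_0},E_{i_1},\dots,E_{i_{K-1}}$, divide its indicator by its probability bound. The product of these ratios over the events decided so far is a nonnegative supermartingale starting at one. Hence

$$
\Pr(F_{i_0}\cap E_{i_1}\cap\dots\cap E_{i_{K-1}})\le u(2/m)^{K-1}.
$$

Suppose that lane $a$ is complete and $\ell$ is a break. The pair $(a,\sigma_\ell(a))$ can be revealed in only two ways. One is a probe at that node, in stage 1. The other is an exposure of $\xi_{\ell-1}(a)$, in stage 2 or 3 of a period no earlier than $t_{\ell-1}\ge t_\ell$. The first probe at that node is therefore a blind hit.

By (9), if $\mathcal E$ holds and lane $a$ is complete, then one of the intersections above occurs. There are at most $NL\,b^{K-1}$ choices of indices. A union bound and a sum over the $m$ lanes finish the proof. ∎

### B.3. Statement and Proof of Lemma 3

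**Lemma 3.** *Suppose $u_j\le1/(32NL)$ for all $j$. For any general design, let $\bar N_j=\mathbb EN_j$ under the prior, and let*

$$
\lambda_j=NLm_ju_j\,(32\bar N_j/m_j)^{K-1}.
$$

*Then every estimator has Bayes risk*

$$
\mathbb E(\hat\tau-\tau_T)^2\ge2^{-12}\sum_j\frac{(m_ju_j)^2}{1+\lambda_j}.
$$

*Proof.* Let $\mathcal F$ be generated by the data, the random seeds of the design and the estimator, and all permutations. Given the seeds and permutations, the likelihood depends on the bits only through the indicator that the exposed bits have their observed values. This remains true for an adaptive design, because its choices are functions of its seed and the earlier data.

It follows that the bundles are independent given $\mathcal F$. In bundle $j$, let $z_j$ be the number of complete lanes with parity one. The posterior of $\rho_j$ is Beta$(1+z_j,\,1+n_j-z_j)$. Given $\rho_j$ and $\mathcal F$, the other $m_j-n_j$ parities are independent Bernoulli$(\rho_j)$ variables.

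A Beta$(x,y)$ variable $\rho$ has variance $\mathbb E[\rho(1-\rho)]/(x+y)$. By (8) and the law of total variance,

$$
\mathbb E(\hat\tau-\tau_T)^2\ge\mathbb E\,\mathrm{Var}(\tau_T\mid\mathcal F)\ge\frac14\sum_ju_j^2\,\mathbb E\left[\frac{(m_j-n_j)^2\rho_j(1-\rho_j)}{n_j+2}\right].\tag{10}
$$

Fix $j$, and apply Lemma 2 with $b=8\bar N_j$. By Markov's inequality, each of the following events has probability at most $1/8$:

- $N_j>b$;
- the bundle has more than $m_j/4$ arrivals;
- $\mathcal E$ holds and $n_j>8\lambda_j$.

Also, $\rho_j\in[1/4,3/4]$ with probability $1/2$. So with probability at least $1/8$, we have both $n_j\le\min\{m_j/4,\,8\lambda_j\}$ and $\rho_j(1-\rho_j)\ge3/16$. Substitute these bounds into (10), and note that $\frac14\cdot\frac18\cdot\frac9{16}\cdot\frac3{16}\cdot\frac18>2^{-12}$. ∎

### B.4. Completing the Proofs of Theorems 1 and 2

Let $4\varepsilon$ be the infimum in (2) when proving Theorem 1, and the infimum in (3) when proving Theorem 2. We must show that the error is $\gtrsim\varepsilon$. By (7), we may assume

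$$
N\varepsilon^2\ge(64T)^K.\tag{11}
$$

**Step 1: Placing bundles in an arbitrary population.** Let $u_0=1/(32NL)$. By (11), $\varepsilon\ge32Tu_0$. Call a state *heavy* if its mass exceeds $u_0$.

List the other states in decreasing order of mass. While their remaining mass exceeds $\varepsilon$, remove the shortest initial segment with mass at least $\varepsilon$. This gives finite blocks $B_1,\dots,B_J$ with masses in $[\varepsilon,2\varepsilon]$, and a remainder of mass at most $\varepsilon$. Let $H$ consist of the heavy states and the blocks $B_j$ with $j<J$. Then $\mu(H^c)\le3\varepsilon$.

For $j<J$, let $u_j$ be the smallest mass of a state in $B_j$, and let $m_j=\lfloor\varepsilon/(8Tu_j)\rfloor$. Then

$$
\frac{\varepsilon}{16T}\le m_ju_j\le\frac{\varepsilon}{8T}.
$$

Every state in the next block $B_{j+1}$ has mass at most $u_j$. Grouping these states greedily produces cells with masses in $[u_j,2u_j]$. A bundle with parameters $(m_j,u_j)$ uses mass at most $4Tm_ju_j\le\varepsilon/2$, so it fits in $B_{j+1}$. These bundles occupy at most half of each block, so $\mu(A)\ge1/2$.

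If some $\lambda_j\le1$, Lemma 3 already gives a mean squared error $\gtrsim\varepsilon^2$. Otherwise every $\bar N_j$ is positive, and Lemma 3 gives a mean squared error $\gtrsim\varepsilon^2\sum_j\lambda_j^{-1}$. Since $\lambda_j\asymp N\varepsilon(\bar N_j/m_j)^{K-1}$, it remains to prove

$$
\sum_{j<J}(m_j/\bar N_j)^{K-1}\gtrsim N\varepsilon.\tag{12}
$$

**Step 2: General designs.** The definition of $\varepsilon$ and the bound $\mu(H^c)\le3\varepsilon$ imply $Z(H)\ge N\varepsilon^{2/K}$. The heavy states contribute at most $u_0^{1/K-1}$ to $Z(H)$, and this is at most $N\varepsilon^{2/K}/2$ by (11). In particular, $J\ge2$. For $j<J$,

$$
Z(B_j)\le2\varepsilon u_j^{1/K-1}\lesssim\varepsilon^{1/K}m_j^{1-1/K}.
$$

Combining these bounds with Hölder's inequality gives

$$
N\varepsilon^{1/K}\lesssim\sum_{j<J}m_j^{1-1/K}\le\Big(\sum_{j<J}(m_j/\bar N_j)^{K-1}\Big)^{1/K}\Big(\sum_{j<J}\bar N_j\Big)^{1-1/K}.
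$$

Every design has $\sum_j\bar N_j\le NL$. Raising both sides to the power $K$ yields (12), which proves Theorem 1.

**Step 3: The A/B test.** Now the definition of $\varepsilon$ implies $\sum_{s\in H}\mu(s)^{2-K}\ge N^K\varepsilon^2$. The heavy states contribute at most $u_0^{1-K}\le N^K\varepsilon^2/2$, again by (11). Block $B_j$ contributes at most $2\varepsilon u_j^{1-K}$. Hence

$$
\sum_{j<J}u_j^{1-K}\ge N^K\varepsilon/4.
$$

In the A/B test, users start from $\mu$. By overlap, a treated user is in bundle $j$ at any given time with probability at most $\varepsilon$. Thus $\bar N_j\le NL\varepsilon$, and $m_j/\bar N_j\gtrsim1/(Nu_j)$. This gives (12), which proves Theorem 2. ∎

## C. Proof of the Lower Bound in Theorem 3

### C.1. Statement and Proof of Lemma 4

**Lemma 4.** *Suppose that $M$ dyadic cubes of side $2^{-r}$ each have mass in $(u,2u]$, and let $\omega=2^{-\beta r}$. Under Assumptions 1–3,*

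$$
R_{\rm coh}(N)\gtrsim\eta:=\min\Big\{Mu\omega,\ \big(Mu^{1/K}/N\big)^{K/2}\Big\}.
$$

*Proof.* By (7), we may assume $\eta\ge\kappa N^{-1/2}$, where $\kappa$ is a large constant depending only on $T$. Since $Mu\le1$,

$$
M^{K-1}\ge M^Ku\ge N^K\eta^2\ge\kappa^2N^{K-1}.
$$

So for large $\kappa$ we have $M\ge8T$ and $u\le1/M\le1/N$.

**Step 1: The two priors.** Form one bundle with $m=\lfloor M/(8T)\rfloor\ge M/(16T)$ lanes, using the given cubes as cells. Its mass is at most $Mu/2\le1/2$.

Use the dynamics of Appendix B.1, with different outcomes. All outcomes in both arms equal $1/2$, except when a treated user leaves the last layer. There, in place of the bit $z=e\oplus\xi_{T-1}(a)$, the outcome is Bernoulli with mean $\frac12+\frac\omega4(2z-1)$. We keep the definitions of exposure and completeness, although the last bit is now seen with noise.

Each $h_t(\cdot,w)$ is constant on the dyadic cubes of side $2^{-r}$ and varies by at most $\omega/2$ overall. So Assumption 3 holds. As in (8),

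$$
\tau_T=\tfrac14\mu(A)\,u\omega\sum_{a\in[m]}(2\zeta(a)-1).
$$

Compare the priors with $\rho$ fixed at $1/2$ and at $1/2+\delta$, where $\delta=c_0\eta/(mu\omega)$. Here $c_0$ is a small constant depending only on $T$, so that $\delta\le16Tc_0\le1/2$. The prior means of $\tau_T$ differ by $\Delta\ge c_0\eta/4$. Under either prior, its standard deviation is at most $u\sqrt m\le\sqrt u\le\eta/\kappa$.

**Step 2: Counting informative outcomes.** Condition on the initial states and arms chosen by the cohort design. Let $g_a$ be the number of last-layer outcomes observed on lane $a$. We claim that

$$
\mathbb E\sum_{a\text{ complete}}g_a\le N\cdot NLu\cdot(N/m)^{K-2}.\tag{13}
$$

A user in $A$ needs $T>L$ periods to produce a last-layer outcome. Each user therefore produces at most one, and only on the lane in which that user started. Fix a treated user who starts in layer $\ell_0$. Condition on $\sigma_{\ell_0}$, which determines the user's lane $a$.

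Suppose lane $a$ is complete. At a break $\ell$, the first user to expose $\xi_\ell(a)$ was enrolled at that node. Otherwise this user would have exposed $\xi_{\ell-1}(a)$ one period earlier. By (9), lane $a$ therefore passes through an initially occupied node in at least $K-2$ layers other than $\ell_0$.

If $x_\ell$ users start in layer $\ell$, this happens in layer $\ell$ with probability at most $x_\ell/m$, independently across layers. A union bound over sets of $K-2$ layers gives probability at most $(\sum_\ell x_\ell/m)^{K-2}\le(N/m)^{K-2}$. Given all permutations, lane $a$ has an arrival with probability at most $NLu$. Summing over users proves (13).

**Step 3: Comparing the priors.** The state paths depend on the bits only through $\xi_0,\dots,\xi_{T-2}$. So the paths and permutations have the same joint law under both priors. Condition on them. The last-layer outcomes are then independent across lanes. If a lane has an unexposed bit among its first $T-1$, its last bit is fair under both priors. Only complete lanes can therefore distinguish the priors.

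On a complete lane, the outcomes have law $(1-\rho)p_0+\rho p_1$. Here $p_0$ and $p_1$ are products of $g_a$ Bernoulli laws with means $\frac12\pm\frac\omega4$, with opposite signs in each coordinate. The Kullback–Leibler divergence of the second mixture from the first is at most the $\chi^2$ divergence, which is

$$
\delta^2\sum\frac{(p_1-p_0)^2}{(p_0+p_1)/2}\le4\delta^2\sum(\sqrt{p_1}-\sqrt{p_0})^2\le2\delta^2\omega^2g_a.
$$

The last step uses subadditivity of the squared Hellinger distance over products. By (13), the total divergence is at most

$$
2c_0^2L\,\frac{\eta^2N^K}{m^Ku}\le2c_0^2L(16T)^K.
$$

Choose $c_0$ so that this is at most $1/2$. By Pinsker's inequality, the total variation distance between the two data distributions is at most $1/2$.

Under one of the priors, any estimator therefore misses the prior mean of $\tau_T$ by at least $\Delta/2$ with probability at least $1/4$. By the triangle inequality in $L^2$, its root mean squared error for $\tau_T$ is at least $\Delta/4-\eta/\kappa$. For $\kappa\ge32/c_0$, this is at least $c_0\eta/32$. ∎

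### C.2. Completing the Proof of Theorem 3

Let $4\varepsilon$ be the infimum in the definition of $\Psi(N)$. By (7), we may assume $\varepsilon\ge N^{-1/2}$. Set

$$
r^*=\left\lceil\frac{\log_2N}{2\beta}\right\rceil,\qquad i^*=Dr^*+\lceil\log_2N\rceil.
$$

For $0\le r<r^*$ and $i\in[i^*]$, let class $(r,i)$ consist of the dyadic cubes of side $2^{-r}$ with mass in $(2^{-i},2^{1-i}]$. There are $J=r^*i^*\lesssim(\log N)^2$ classes. Call a class *large* if its total mass times $2^{-\beta r}$ is at least $\varepsilon/J$.

Starting from the unit cube, split a cube into its $2^D$ children whenever it belongs to a large class. Let $\mathcal P$ be the resulting partition. It has at most $2^{Dr^*}$ cubes, and each is of at least one of three kinds.

- Cubes of side $2^{-r^*}$ contribute at most $N^{-1/2}\le\varepsilon$ to $d(\mathcal P)$.
- Cubes of mass at most $2^{-i^*}$ contribute at most $1/N\le\varepsilon$.
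- Cubes in classes that are not large contribute at most $\varepsilon$.

Hence $d(\mathcal P)\le3\varepsilon$, and so $Z(\mathcal P)\ge N\varepsilon^{2/K}>1$. In particular, the unit cube was split.

Every cube of $\mathcal P$ is thus a child of a cube in a large class. It follows that some large class, with parameters $M,u,\omega$ as in Lemma 4, satisfies

$$
Mu^{1/K}\ge\frac{N\varepsilon^{2/K}}{2^{D+1}J}.
$$

Because this class is large, we also have $Mu\omega\ge\varepsilon/(2J)$. Since $K\ge2$, Lemma 4 gives $R_{\rm coh}(N)\gtrsim\varepsilon/J^{K/2}\gtrsim\varepsilon/(\log N)^K$. Together with (7), this proves the theorem. ∎

## D. Proofs of the Corollaries

*Proof of Corollary 1.* For $H=[M]$, since $\alpha<2\le K$,

$$
\mu(H^c)\asymp M^{1-\alpha},\qquad Z(H)\asymp M^{1-\alpha/K},\qquad\sum_{s\in H}\mu(s)^{2-K}\asymp M^{1+\alpha(K-2)}.
$$

An arbitrary $H$ either omits or contains at least half of $\{M+1,\dots,2M\}$. In the first case, $\mu(H^c)\gtrsim M^{1-\alpha}$. In the second case, its two power sums are at least of the displayed orders. Each infimum is therefore of order $M^{1-\alpha}$ at the value of $M$ that balances its two terms. That value is $M\asymp N^{K/(K+\alpha-2)}$ in (2), and $M\asymp N^{K/(K\alpha-1)}$ in (3). ∎

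*Proof of Corollary 2.* Fix $\delta>0$, and let $H_0$ be the set of states with $|\log\mu(s)+D\,\mathrm{Ent}(p)|\le D\delta$. By the law of large numbers, $\mu(H_0)\to1$. Writing $\mu(s)^{1/K}=\mu(s)\cdot\mu(s)^{1/K-1}$ gives

$$
Z(H_0)\le e^{D(1-1/K)(\mathrm{Ent}(p)+\delta)}.
$$

For large $D$, any $H$ with $\mu(H)\ge1/2$ has $\mu(H\cap H_0)\ge1/4$, and so

$$
Z(H)\ge\tfrac14e^{D(1-1/K)(\mathrm{Ent}(p)-\delta)}.
$$

Both claims follow from Theorem 1 by taking $\delta$ small. ∎

*Proof of Corollary 3.* The partition into all dyadic cubes of side $2^{-r}$ has $d(\mathcal P)=2^{-\beta r}$ and $Z(\mathcal P)=2^{Dr(1-1/K)}$. The upper bound in Theorem 3 gives $N^{-1/2}$ plus the sum of $2^{-\beta r}$ and $(2^{Dr(K-1)}/N^K)^{1/2}$. Lemma 4 with $M=2^{Dr}$ and $u=1/(2M)$ gives the minimum of these last two terms as a lower bound, up to a constant. Choose $r$ with $2^r\asymp N^{K/(2\beta+D(K-1))}$, and combine with (7). ∎
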